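# Mobile Misbehaving Agents in Linear Consensus Networks: Generic Identification Without Additional Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear consensus network with generic weights, a fixed set of $k$ malicious agents can be identified if the network is $(2k+1)$-connected, and a fixed set of $k$ faulty agents if it is $(k+1)$-connected. We prove that both thresholds remain valid when the misbehaving set changes arbitrarily at every round. We assume broadcast communication, positive self-weights, exact measurements, and an observer that knows the weights.

First, suppose that in each round at most $b$ agents inject arbitrary values and at most $f$ others inject random values with a joint density. If the network has $n$ agents and connectivity $\kappa\ge 2b+f+1$, then for generic constant weights every observer almost surely reconstructs each state and each injection within $n\lceil n/(\kappa-2b-f)\rceil$ rounds. The connectivity bound is sharp. Second, the same holds, with a larger polynomial delay, for generic symmetric weights on undirected networks. Third, for a fixed set of $k$ malicious agents and generic weights without the symmetry constraint, we reduce the known reconstruction time from $n$ to $1+\lceil (n-1-d)/(\kappa-2k)\rceil$ rounds, where $d$ is the in-degree of the observer. When $d=\kappa$, no choice of weights is faster.

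## I. Introduction

Many coordination and estimation tasks are solved by letting each agent repeatedly average its value with those of its neighbors. One agent that departs from this rule can move the outcome to any value it likes. It is therefore important to know when an agent can discover, from the messages it receives, who departed from the rule and by how much.

Vertex connectivity has governed questions of this kind since the work of Dolev [3]. For linear consensus, Pasqualetti, Bicchi and Bullo [1] proved that, with generic weights, a $\kappa$-connected network lets every well-behaving agent identify $\lfloor(\kappa-1)/2\rfloor$ malicious agents or $\kappa-1$ faulty ones. Sundaram and Hadjicostis [2] obtained the malicious threshold for general linear iterations, and showed that $n$ rounds suffice to recover the initial state. This is also the bound reported in the survey [4]. Shorter times are known in the absence of misbehavior [5].

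These results, and their extension in [6], concern a *fixed* set of misbehaving agents. Their proofs rest on the invariant zeros of a time-invariant system. They can be applied on a sliding window, but then every agent that misbehaves anywhere in the window must be counted. An intruder that controls one agent at a time, and moves at every round, can thus exceed the threshold of any network.

Mobile faults have been studied in distributed computing [7], [8] and for nonlinear consensus rules [9], with protocols designed for that purpose. For linear systems whose inputs have a sparse and changing support, algebraic recovery conditions appear in [10], [11]. To our knowledge, it has not been determined which consensus networks satisfy such conditions.

This paper strengthens the generic identification theorem of [1] in three ways.

1. *Mobility requires no additional connectivity.* For generic constant weights, connectivity $2b+f+1$ allows the identification of $b$ malicious and $f$ randomly faulty agents **per round**, with a delay of at most $n^2$ rounds (Theorem V.1). The cases $f=0$ and $b=0$ give the two thresholds of [1]. This does not follow from resilience to fixed sets: Section VII exhibits an observer that identifies every fixed intruder and is defeated by a mobile one.
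2. *The weights may be symmetric.* Symmetric weights, which are used to compute averages, form a null set among the weights considered in [1], [2]. On undirected networks we prove the same threshold generically within this set, with delay $n$ times the number of links.
3. *Fixed sets are identified faster.* For generic unconstrained weights we bound the reconstruction time against $k$ fixed malicious agents by about $n/(\kappa-2k)$ (Theorem VI.1). For every observer of in-degree $\kappa$, the bound is exact.

The idea behind the first two results is to treat the weights as indeterminates and to count degrees. Along a trajectory that stays hidden from the observer, the degree grows at every round. One spare unit of connectivity, however, yields such a trajectory whose degree is bounded independently of its length.

Throughout, agents broadcast one value per round, self-weights are positive, measurements are exact, and the observer knows the weights. Our procedure is an exhaustive search, and we make no claim of computational efficiency.

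Sections II and III contain the notation and the model. Section IV reduces identification to a property of invisible trajectories, and Section V proves that this property is generic. Section VI treats the identification time for fixed sets. Sections VII and VIII contain examples and open questions.

## II. Notation and preliminaries

Let $G=(V,E)$ be a strongly connected digraph without loops on $n\ge2$ vertices. An edge $(l,i)$ means that agent $i$ hears agent $l$. Let $N_i$ be the set of agents heard by $i$. For $S\subseteq V$, let $\partial S$ be the set of agents outside $S$ that hear some agent of $S$. The graph is *$\kappa$-connected* if $n>\kappa$ and it stays strongly connected after the deletion of fewer than $\kappa$ vertices.

Given an observer $j$, the *hidden* agents are
$$H=V\setminus(N_j\cup\{j\}),\qquad h=|H|\le n-2 .$$
We use two properties of a $\kappa$-connected graph.

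* **(C1)** Every nonempty $S\subseteq H$ satisfies $|\partial S|\ge\kappa$. Indeed, $\partial S$ separates $S$ from $j$.
* **(C2)** If $F\subseteq V\setminus\{j\}$ and $|F|\le\kappa$, there are vertex-disjoint paths, one starting at each agent of $F$, with last vertex in $N_j$ and all other vertices in $H$. A path may consist of one vertex. This is Menger's theorem in $G-j$, where fewer than $|F|$ vertices cannot separate $F$ from $N_j$.

Let $e_i$ be the $i$-th canonical vector, and let $B_F$ have columns $e_i$, $i\in F$. For a field $\mathbb K$, we identify $\mathbb K^H$ with the vectors of $\mathbb K^V$ that vanish outside $H$.

The *term rank* of a matrix is the largest number of nonzero entries with no two in the same row or column. It bounds the rank from above. The two are equal when the nonzero entries are, up to sign, distinct indeterminates.

A *zero block* is a set $Z$ of rows and a set $Y$ of columns, possibly empty, that meet only in zero entries. Its size is $|Z|+|Y|$. By König's theorem, the term rank equals the number of rows plus the number of columns minus the largest size of a zero block. Equivalently,
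$$\#\text{columns}-\text{term rank}=\max_Y\psi(Y),\qquad \psi(Y)=|Y|-|N(Y)|,\tag{1}$$
where $N(Y)$ is the set of rows with a nonzero entry in $Y$. We also use the fact that substituting numbers for indeterminates cannot increase the rank.

## III. Linear consensus with mobile misbehaving agents

A *consensus matrix* on $G$ has the form $A=I-L$, where
$$(Lv)_i=\sum_{l\in N_i}a_{il}(v_i-v_l),\qquad a_{il}>0,\qquad \sum_{l\in N_i}a_{il}<1 .$$
We consider two families of weights.

* *General weights* have one free parameter for each directed edge.
* *Symmetric weights* are defined when $G$ is undirected. They satisfy $a_{il}=a_{li}$, with one free parameter for each of the $n_E$ links.

In both cases the parameters fill an open polytope. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the parameters. It then holds on an open dense set of full measure.

The network evolves as
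$$x(t+1)=Ax(t)+u(t),\tag{2}$$
and agent $i$ *misbehaves at time $t$* if $u_i(t)\neq0$. The observer $j$ knows $A$ and keeps a correct record of $y(t)=(x_i(t))_{i\notin H}$. It has no prior information on $x(0)$.

**Definition 1 (Mobile misbehavior).** A *fault array* is a family of random variables $\xi_i(t)$, $i\in V$, $t\ge0$, of which every finite subfamily has a joint density. An input $u$ is a *$(b,f)$-input* if for every $t$ there are disjoint sets $K_t$ and $\Phi_t$, with $|K_t|\le b$ and $|\Phi_t|\le f$, such that
$$u_i(t)=\xi_i(t)\ \text{ for } i\in\Phi_t,\qquad u_i(t)=0\ \text{ for } i\notin K_t\cup\Phi_t .$$
At time $t$, the agents of $K_t$ are *malicious* and those of $\Phi_t$ are *faulty*.

The sets $K_t$ and $\Phi_t$, the malicious values and the initial state may all be chosen with knowledge of $A$ and of the whole array $\xi$. The observer knows $b$ and $f$, but not the law of $\xi$.

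**Remark 1 (Faulty agents).** In [1], agents are called faulty when their input is identifiable, and such inputs are proved to exist. Definition 1 models faults directly as random, and their identifiability will be a conclusion. Mixtures of benign and malicious failures are classical in distributed computing [12]. □

## IV. Identification of mobile misbehaving agents

A sequence $x(0),\dots,x(T-1)$ of vectors in $\mathbb R^H$ is an *invisible trajectory* of length $T$. Its input is $x(t+1)-Ax(t)$. Two solutions of (2) give the same measurements exactly when their difference is invisible.

**Definition 2 (Harmless pattern).** A *pattern* of length $T$ is a sequence $\mathcal F=(F_0,\dots,F_{T-2})$ of subsets of $V$. Let $\mathcal X(\mathcal F)$ be the space of invisible trajectories such that
$$x_i(t+1)=(Ax(t))_i\qquad\text{for } i\notin F_t,\quad 0\le t\le T-2.\tag{3}$$
The pattern is *harmless* if $x(0)=0$ for every $x\in\mathcal X(\mathcal F)$. It is an *$m$-pattern* if $|F_t|\le m$ for all $t$. An *augmented $m$-pattern* is obtained from an $m$-pattern by adding at most one agent to one of its sets.

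The observer uses the following procedure.

**Algorithm 1 (Window Identification, length $T$).** For each $t\ge0$:

1. Find any solution of (2) on $[t,t+T-1]$ that reproduces $y(t),\dots,y(t+T-1)$ and whose input has at most $b+f$ nonzero entries at each time. Let $\tilde x(t)$ be its first state.
2. Once $\tilde x(t+1)$ is available, set $\tilde u(t)=\tilde x(t+1)-A\tilde x(t)$. Report the support of $\tilde u(t)$ as the misbehaving set at time $t$.

Step 1 amounts to testing finitely many linear systems, one of which is solved by the true trajectory.

**Theorem IV.1 (Identification from harmless patterns).** *Suppose that every augmented $(2b+f)$-pattern of length $T$ is harmless. Then, with probability one, Algorithm 1 returns $\tilde x(t)=x(t)$ and $\tilde u(t)=u(t)$ for every initial state, every $(b,f)$-input and every $t$.*

*Proof.* There are countably many windows, so it suffices to prove $\tilde x(0)=x(0)$.

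View a pattern $\mathcal F$ as a set of pairs $(i,t)$ with $t\le T-2$, and let $\Phi$ be a set of such pairs disjoint from $\mathcal F$. Consider the invisible trajectories whose input vanishes outside $\mathcal F\cup\Phi$. The restrictions of their inputs to $\Phi$ form a subspace $\mathcal U(\mathcal F,\Phi)\subseteq\mathbb R^\Phi$. There are finitely many choices of $(\mathcal F,\Phi)$. Hence, with probability one, $\xi|_\Phi\notin\mathcal U(\mathcal F,\Phi)$ for every choice that makes this subspace proper. Assume this event.

Let $\hat x$ be the solution found in Step 1, and let $\hat u$ be its input. Set
$$F_t=K_t\cup\operatorname{supp}\hat u(t),\qquad \Phi=\{(i,t): i\in\Phi_t\setminus F_t\}.$$
Then $\mathcal F$ is a $(2b+f)$-pattern. The trajectory $x-\hat x$ is invisible. Its input vanishes outside $\mathcal F\cup\Phi$ and equals $\xi$ on $\Phi$. Therefore $\mathcal U(\mathcal F,\Phi)=\mathbb R^\Phi$.

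For each $c\in\Phi$ there is thus an invisible trajectory $x^c$ whose input equals $1$ at $c$ and vanishes outside $\mathcal F\cup\{c\}$. This augmented pattern is harmless, so $x^c(0)=0$. The trajectory $x-\hat x-\sum_{c\in\Phi}\xi_c\,x^c$ belongs to $\mathcal X(\mathcal F)$, so it also starts at zero. Hence $x(0)=\hat x(0)$. ∎

The cut argument of [1], [2] limits what any procedure can do.

**Theorem IV.2 (Connectivity bound).** *Suppose that deleting some set of at most $2b+f$ agents destroys the strong connectivity of $G$. Then there is an observer such that, for any consensus matrix, no procedure returns $x(0)$ with probability one for all initial states, fault arrays and $(b,f)$-inputs. The same is true of $u(0)$.*

*Proof.* After the deletion, some agent $l$ has no path to some agent $j$. Let $S$ be the set reachable from $l$ in the remaining graph, and take $j$ as the observer. Then $S\subseteq H$ and $1\le|\partial S|\le2b+f$.

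Let $x^\circ(0)$ be the indicator vector of $S$, and let $u^\circ(t)$ cancel the entries of $Ax^\circ(t)$ on $\partial S$. The trajectory $x^\circ$ stays supported in $S$, and $u^\circ(0)\ne0$. Split $\partial S$ into sets $K$, $K'$ and $\Phi$ of sizes at most $b$, $b$ and $f$.

In a first execution, start from $x^\circ(0)$, and inject $u^\circ$ on $K$ and $\xi+u^\circ$ on $\Phi$. In a second, start from $0$, and inject $-u^\circ$ on $K'$ and $\xi$ on $\Phi$. Both $\xi$ and $\xi+u^\circ$ are fault arrays. The executions differ by $x^\circ$, so they give the same measurements at all times, although their initial states and first inputs differ. ∎

## V. Generic identification of mobile misbehaving agents

In this section $G$ is $\kappa$-connected, and the weights are either general or symmetric. Until Theorem V.1, the weights are indeterminates, $\mathbb K$ is the field of real rational functions of them, and all spaces are taken over $\mathbb K$. The *degree* of a nonzero polynomial vector is the largest total degree of its entries.

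The first lemma is a form of the algebraic characterization of connectivity in [13], [14]. We include a proof.

**Lemma V.1 (Laplacian rank and connectivity).** *If $|F|\le\kappa$, $v\in\mathbb K^H$ and $Lv\in\operatorname{Im}B_F$, then $v=0$.*

*Proof.* The claim is that a submatrix of $L$ has full column rank, so it suffices to verify it for one numerical choice of the weights.

Select the edges of the paths given by (C2) for $F\setminus\{j\}$. Call an agent *reached* if it lies on one of these paths or outside $H$. While some agent is not reached, select an edge from a reached agent to an unreached one, and declare the latter reached. Such an edge exists by strong connectivity.

The selected edges form a spanning forest of out-trees. Every tree contains an agent outside $H$, and no agent with a parent belongs to $F$. Give weight $1$ to the selected edges, or links, and weight $0$ to all others.

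If $i$ has a parent, then $(Lv)_i=0$. For general weights, this says that $v_i$ equals the value at the parent. For symmetric weights, the same conclusion follows by induction from the leaves. Thus $v$ is constant on each tree. Since $v$ vanishes outside $H$, it is zero. ∎

**Lemma V.2 (Degree growth).** *Let $|F|\le\kappa$, and let $v,v'\in\mathbb K^H$ be polynomial vectors with $v\neq0$ and $v'-Av\in\operatorname{Im}B_F$. Then $v'\ne0$ and $\deg v'\ge\deg v+1$. In particular, no nonzero $v\in\mathbb K^H$ satisfies $Av\in\operatorname{Im}B_F$.*

*Proof.* Let $\bar v$ be the homogeneous part of $v$ of degree $\deg v$. By Lemma V.1, $(L\bar v)_i\ne0$ for some $i\notin F$. The entries of $L$ are linear forms in the weights. Hence $-(L\bar v)_i$ is the homogeneous part of degree $\deg v+1$ of $v'_i=v_i-(Lv)_i$. For the last claim, clear denominators and take $v'=0$. ∎

A symmetric weight occurs in two rows of $A$. The next lemma shows that treating its contribution as an unknown input nevertheless costs only one unit of connectivity.

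**Lemma V.3 (Unknown flow on one link).** *Let the weights be symmetric, let $\{p,q\}$ be a link, and let $|F|\le\kappa-1$. If $v\in\mathbb K^H$ and $Av\in\operatorname{Im}[B_F\ \ e_p-e_q]$, then $v=0$.*

*Proof.* If $p$ or $q$ belongs to $F$, apply Lemma V.2 to $F\cup\{p,q\}$. Otherwise the hypothesis reads
$$(Av)_i=0\ \text{ for } i\notin F\cup\{p,q\},\qquad (Av)_p+(Av)_q=0 .$$
Again it suffices to find one numerical choice of the weights for which these equations force $v=0$.

Name the endpoints so that $p\ne j$, and take the paths of (C2) for $(F\cup\{p\})\setminus\{j\}$. If $q$ lies on the path of $p$, discard the part of that path before $q$ and exchange the names of $p$ and $q$. Now $q$ is not on the path of $p$. Give weight $1$ to the links of the paths and weight $0$ to all others.

Suppose that $Av$ vanishes at all vertices of a path except possibly the first. Since $v$ vanishes at the last vertex, reading these equations backwards shows that $v$ vanishes on the whole path. This applies to the path of $p$. Hence $(Av)_p=0$, and so $(Av)_q=0$.

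Now $Av$ vanishes outside $F$, and the same argument applies to the other paths. Finally, a hidden agent $i$ on no path is not in $F$, and satisfies $v_i=(Av)_i=0$. ∎

Fix $m<\kappa$. We divide the weights into $g$ groups and attach a constant matrix $\hat B$ to each group.

* For general weights, partition $V$ into $g=\lceil n/(\kappa-m)\rceil$ sets $Q$ with $|Q|\le\kappa-m$. The group of $Q$ consists of the weights $a_{il}$ with $i\in Q$, and $\hat B=B_Q$.
* For symmetric weights, each weight $a_{pq}$ is a group. Thus $g=n_E$ and $\hat B=e_p-e_q$.

In both cases, the terms of $A$ that contain the weights of a group have image in $\operatorname{Im}\hat B$. Moreover, by Lemmas V.2 and V.3,
$$|F|\le m,\quad v\in\mathbb K^H,\quad Av\in\operatorname{Im}[B_F\ \ \hat B]\quad\Longrightarrow\quad v=0.\tag{4}$$

**Lemma V.4 (Degree bound).** *Let $\mathcal F$ be an augmented $m$-pattern of any length. If $\mathcal F$ is not harmless over $\mathbb K$, then $\mathcal X(\mathcal F)$ contains a polynomial trajectory $x$ of degree at most $gh$ with $x(0)\ne0$.*

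*Proof.* Let $s=\dim\mathcal X(\mathcal F)$. Choose $s$ coordinates $x_i(t)$ that map $\mathcal X(\mathcal F)$ isomorphically onto $\mathbb K^s$, and take the corresponding basis. Some basis vector $x$ has $x(0)\neq0$.

The line $\mathbb Kx$ is the kernel of the matrix $M$ formed by the equations (3) and by the vanishing of the other $s-1$ chosen coordinates. The entries of $M$ have degree at most one. Scale $x$ so that its entries are polynomials with no common factor. By unique factorization, every polynomial vector on $\mathbb Kx$ is then a polynomial multiple of $x$.

Fix a group. Let $\mathcal Z$ be the space of sequences $z(0),\dots,z(T-1)$ in $\mathbb K^H$ such that
$$z(t+1)-Az(t)\in\operatorname{Im}[B_{F_t}\ \ \hat B]\qquad\text{for } 0\le t\le T-2 .$$
Clearly $x\in\mathcal Z$. This space has two further properties.

First, $\dim\mathcal Z\le h+1$. For an $m$-pattern, (4) shows that $z(t+1)=0$ implies $z(t)=0$. So $z$ is determined by $z(T-1)$, and the dimension is at most $h$. Augmenting the pattern removes at most one linear equation.

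Second, the definition of $\mathcal Z$ is unchanged if the weights of the group are replaced by zero in $A$. Hence $\mathcal Z$ has a basis matrix $U$ whose entries are polynomials in the remaining weights.

The matrix $MU$ has $s'\le h+1$ columns and a one-dimensional kernel. Its entries have degree at most one in the weights of the group. By Cramer's rule, its kernel is spanned by a vector $\alpha$ of signed minors of order $s'-1$. Thus $U\alpha$ is a nonzero polynomial vector on $\mathbb Kx$, of degree at most $h$ in the weights of the group.

Since $U\alpha$ is a polynomial multiple of $x$, the same bound holds for $x$. The vector $x$ does not depend on the group, so summing over the $g$ groups proves the claim. ∎

We can now state the main result.

**Theorem V.1 (Generic identification of mobile misbehaving agents).** *Let $G$ be $\kappa$-connected with $\kappa\ge2b+f+1$. Set*
$$T=n\Big\lceil\frac{n}{\kappa-2b-f}\Big\rceil\ \text{ for general weights},\qquad T=n\,n_E\ \text{ for symmetric weights}.$$
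*For generic weights in either family, the following holds with probability one. For every observer, every initial state, every $(b,f)$-input and every $t$, Algorithm 1 returns $x(t)$ from $y(t),\dots,y(t+T-1)$, and it returns $u(t)$ from $y(t),\dots,y(t+T)$. If $f=0$, the conclusion is deterministic.*

*Proof.* Let $m=2b+f$, so that $T=gn$. Suppose that an augmented $m$-pattern of length $T$ is not harmless over $\mathbb K$, and take $x$ as in Lemma V.4. Every set of the pattern has at most $m+1\le\kappa$ elements, so Lemma V.2 applies at each step. It gives
$$T-1\le\deg x(T-1)\le gh\le g(n-2)\le T-2,$$
a contradiction.

Hence, for each such pattern, every coordinate of $x(0)$ is a $\mathbb K$-linear combination of the equations (3). There are finitely many observers, patterns and coordinates. The product of the denominators in all these combinations is a nonzero polynomial. Wherever it does not vanish, every augmented $m$-pattern of length $T$ is harmless over $\mathbb R$, and Theorem IV.1 applies. ∎

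Thus a $\kappa$-connected network generically tolerates $\lfloor(\kappa-1)/2\rfloor$ new malicious agents, or $\kappa-1$ new faulty agents, in every round. By Theorem IV.2, the inequality $\kappa\ge2b+f+1$ cannot be relaxed for any non-complete graph of connectivity $\kappa$. Since each observer obtains $x(0)$, it can also compute the value on which the network would have agreed without misbehavior.

## VI. Identification time for a fixed set of malicious agents

We return to the setting of [1], [2], where the input is supported on one unknown set of at most $k$ agents. The weights in this section are general. The time bound will follow from an exact computation of the generic rank of (3).

Call a pair $(i,l)$ *coupled* if $l\in N_i\cup\{i\}$. Take independent indeterminates $w_{il}$ for the coupled pairs and $d_i$ for $i$ in a set $J\subseteq V$. Put $d_i=0$ for $i\notin J$. Consider the matrix, with rows and columns indexed by $V\times\mathbb Z$, whose row $(i,t)$ is the linear form
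$$d_i\,x_i(t+1)-\sum_l w_{il}\,x_l(t).\tag{5}$$
Let $\mu_{il}=1$ if $i=l\in J$, and $\mu_{il}=0$ otherwise. The entry in row $(i,t)$ and column $(l,s)$ is nonzero exactly when $(i,l)$ is coupled and $0\le s-t\le\mu_{il}$.

Consider a finite submatrix in which the row times of each agent $i$ form an interval $[\gamma_i,\delta_i)$, and the column times of each agent $l$ form an interval $[\alpha_l,\beta_l)$. We call it *admissible* if
$$\gamma_i\le\alpha_l,\qquad \delta_i+\mu_{il}\le\beta_l\tag{6}$$
for every coupled pair whose two intervals are nonempty.

Related rank results are known for block triangular Toeplitz matrices [15] and for generic pencils [16]. The induction below follows the pattern of the Halmos–Vaughan proof of Hall's theorem [17].

**Lemma VI.1 (Rank of admissible submatrices).** *The rank of an admissible submatrix $M$ equals its term rank.*

*Proof.* We use induction on the number of rows, plus the number of columns, plus $|J|$. The claim is clear if $M$ has at most one row or at most one column. If $J=\emptyset$, then $M$ is block diagonal with one block for each time, and the nonzero entries of each block are distinct indeterminates up to sign. The claim holds in this case too. In the remaining cases, let $\zeta\ge2$ be the largest size of a zero block.

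Consider a zero block with $z_i$ rows of agent $i$ and $c_l$ columns of agent $l$. Let $(i,l)$ be coupled, with $z_i,c_l>0$. The numbers $t+\epsilon$, where $t$ is one of these row times and $0\le\epsilon\le\mu_{il}$, take at least $z_i+\mu_{il}$ integer values. They avoid the $c_l$ column times. By (6), both sets lie in $[\gamma_i,\beta_l)$. Hence
$$z_i+c_l+\mu_{il}\le\beta_l-\gamma_i\qquad\text{for all coupled }(i,l)\text{ with } z_i,c_l>0.\tag{7}$$
Conversely, if the counts satisfy (7), then the first $z_i$ rows of each agent $i$ and the last $c_l$ columns of each agent $l$ form a zero block.

*Case 1: some zero block $(Z,Y)$ of size $\zeta$ has $Z$ and $Y$ both nonempty.* We may assume that it consists of first rows and last columns. Let $M_1$ have rows $Z^c$ and columns $Y$, and let $M_2$ have rows $Z$ and columns $Y^c$. Both are smaller than $M$, and both are admissible:

* For $M_1$, the new requirement is $\gamma_i+z_i\le\beta_l-c_l$. It follows from (7) if $z_i>0$, and from (6) if $z_i=0$.
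* For $M_2$, the new requirement is $\gamma_i+z_i+\mu_{il}\le\beta_l-c_l$. It follows from (7) if $c_l>0$, and from (6) if $c_l=0$.

The rows $Z^c$ and the columns $Y^c$ cover all nonzero entries, and their total number is the term rank of $M$. So each entry of a family attaining the term rank is covered exactly once, and lies in $M_1$ or $M_2$. Since $M$ is block triangular, its rank is at least the sum of the ranks of $M_1$ and $M_2$. The claim follows by induction.

*Case 2: every zero block with both sides nonempty has size at most $\zeta-1$.* Choose $i\in J$ and set $d_i=0$. The resulting matrix $M'$ is admissible for $J\setminus\{i\}$. We show that its zero blocks have size at most $\zeta$.

The counts of a zero block of $M'$ satisfy (7) for $M$, except possibly by one unit for the pair $(i,i)$. If there is no violation, or if the size is $2$, then the size is at most $\zeta$. Otherwise both sides are nonempty, and one of them has at least two elements. Lower $z_i$ or $c_i$ by one on that side. The new counts satisfy (7), and describe a zero block of $M$ with both sides nonempty. Its size is at most $\zeta-1$, so the original size is at most $\zeta$.

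Thus $M'$ and $M$ have the same term rank. The claim follows by induction, since the rank of $M$ is at least that of $M'$. ∎

To pass to consensus matrices we use the Perron rescaling of [1].

**Lemma VI.2 (Restriction to consensus weights).** *Let $J=V$. Every nonzero minor of (5) remains generically nonzero when $d_i=1$ for all $i$ and $(w_{il})=A$ is a consensus matrix.*

*Proof.* Choose positive values of the indeterminates at which the minor is nonzero. Let $D=\operatorname{diag}(d_i)$ and $W=(w_{il})$. The irreducible nonnegative matrix $D^{-1}W$ has a Perron root $\rho>0$ and a positive eigenvector $v$. With $\Delta=\operatorname{diag}(v)$, the matrix $A=\rho^{-1}\Delta^{-1}D^{-1}W\Delta$ is a consensus matrix on $G$.

Substitute $x(t)=\rho^t\Delta x'(t)$ in (5), and divide row $(i,t)$ by $\rho^{t+1}d_iv_i$. The row becomes $x'_i(t+1)-(Ax'(t))_i$. These operations only rescale rows and columns, so the minor is nonzero at $A$. It is therefore a nonzero polynomial in the consensus weights. ∎

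**Theorem VI.1 (Identification time).** *Let $G$ be $\kappa$-connected with $\kappa\ge2k+1$, and let the input be supported on a fixed unknown set of at most $k$ agents. For an observer $j$, set*
$$\tau=1+\Big\lceil\frac{n-1-|N_j|}{\kappa-2k}\Big\rceil .$$

*(i) For generic general weights, $y(t),\dots,y(t+\tau-1)$ determine $x(t)$. Hence $y(t),\dots,y(t+\tau)$ determine $u(t)$.*

*(ii) If $|N_j|=\kappa<n-1$, then for no consensus matrix do $y(0),\dots,y(\tau-2)$ always determine $x(0)$.*

*(iii) If $|N_j|=\kappa<n-1$ and $k\ge1$, then for generic general weights there are two executions with the same $y(0),\dots,y(\tau-2)$ and with disjoint sets of $k$ malicious agents, all of which misbehave at time $0$.*

*Proof.* Let $r=\kappa-2k$.

*(i)* The difference of two executions with the same measurements lies in $\mathcal X(\mathcal F)$ for a constant pattern $F_t=F$ with $|F|\le2k$. We show that these patterns are harmless at length $T=\tau$.

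The matrix of (3) has rows $(V\setminus F)\times[0,T-1)$ and columns $H\times[0,T)$, so it is admissible. By Lemmas VI.1 and VI.2 and by (1), generically
$$\dim\mathcal X(\mathcal F)=\max_Y\psi(Y).$$

Let $Y_t\subseteq H$ be the part of $Y$ at time $t$. If $Y_t\ne\emptyset$ and $t\le T-2$, then $N(Y)$ contains the rows $(Y_t\cup\partial Y_t)\setminus F$ at time $t$. By (C1), there are at least $|Y_t|+r$ of them. Hence
$$\psi(Y)\le h-r(T-1)\qquad\text{if every } Y_t\text{ is nonempty}.\tag{8}$$
For $T=\tau$, the right-hand side is at most $0=\psi(\emptyset)$.

If some $Y_t$ is empty, let $s$ be the first such time. Let $Y'$ be the part of $Y$ at times greater than $s$. The rows in $N(Y')$ have times at least $s$, so
$$\psi(Y)\le\psi(Y')-rs.\tag{9}$$

Therefore $\psi$ has a maximizer $Y$ with $Y_0=\emptyset$. The solutions of (3) supported on $Y$ form a space of dimension at least $\psi(Y)=\dim\mathcal X(\mathcal F)$. So they are all the solutions, and they vanish at time $0$.

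*(ii)* Let $T=\tau-1$, and choose $F\subset N_j$ with $|F|=2k$. System (3) has $hT$ unknowns. It has at most $(h+r)(T-1)$ nontrivial equations, because those of agent $j$ hold automatically. Hence, for all weights,
$$\dim\mathcal X(\mathcal F)\ge\nu:=h-r(T-1)\ge1 .$$
No hidden agent belongs to $F$, so a nonzero solution $x^\circ$ has $x^\circ(0)\ne0$. Let $u^\circ$ be its input, and split $F$ into sets $K$ and $K'$ of size $k$. Starting from $x^\circ(0)$ with input $u^\circ$ on $K$ gives the same measurements as starting from $0$ with input $-u^\circ$ on $K'$.

*(iii)* Keep $T$ and $F$ as in (ii). If $T=1$, the claim is immediate, since $y(0)$ does not depend on $u(0)$.

Let $T\ge2$ and $i\in F$, and add the row $(i,0)$ to (3). The matrix remains admissible. If every $Y_t$ is nonempty, the count leading to (8) improves by one at time $0$, and gives $\psi(Y)\le\nu-1$. Otherwise (9) gives $\psi(Y)\le\psi(Y')$. This is at most $0$, because each column $(l,t)$ of $Y'$ meets its own row $(l,t-1)$.

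So, generically, the solutions with $u_i^\circ(0)=0$ form a space of dimension at most $\nu-1$, which is a proper subspace of $\mathcal X(\mathcal F)$. Choose $x^\circ$ outside these $2k$ subspaces, and use the two executions of (ii). ∎

**Remark 2 (Sharpness).** When $|N_j|=\kappa$, we have $\tau=\lceil(n-1-2k)/(\kappa-2k)\rceil$. This is the exact number of rounds needed to recover the state, whatever the rest of the $\kappa$-connected graph. The generic time needed to name the agents that misbehave at time $0$ is determined to within one round. □

## VII. Examples

### A. Resilience to fixed agents does not imply resilience to mobile agents

Join each of the agents $4,5,6$ in both directions to each of $1,2,3,7$, and add the directed cycle $1\to2\to3\to1$. This graph is $3$-connected. Let $j=7$, so that $H=\{1,2,3\}$. Let $P$ be the cyclic shift $P(v_1,v_2,v_3)=(v_3,v_1,v_2)$, and take
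$$A_{H,H}=\tfrac15(I+P),\qquad A_{N_j,H}=\tfrac16(I+\mathbf 1\mathbf 1^{\mathsf T}).$$
The other nonzero entries of $A$ are $1/5$ in rows $1$–$3$, $1/6$ in rows $4$–$6$, and $1/4$ in row $7$.

No fixed pair $F$ sustains an infinite invisible trajectory with $x(0)\ne0$. An input at agent $7$ is seen directly, so there are three cases.

* If $F\subset H$, then $A_{N_j,H}\,x(0)=0$, and this matrix is nonsingular.
* If $F\subset N_j$, then $x$ evolves under $A_{H,H}$ and is annihilated by a row $\mathbf 1^{\mathsf T}+e_l^{\mathsf T}$. This row annihilates no eigenvector of $P$, so $x(0)=0$ by the eigenvector test for observability.
* If $F$ meets both sets, then every $x(t)$ is a multiple of one cyclic shift $v$ of $(3,-1,-1)$, and two rows of $x(1)=A_{H,H}\,x(0)$ hold. The ratios $(Pv)_l/v_l$ are $-1/3$, $-3$ and $1$, which are distinct. So $x(0)=0$.

Hence agent $7$ identifies any single fixed malicious agent.

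Now let $x(t)=5^{-t}v_t$, where $v_{t+1}=(I+P)v_t$ and
$$v_0=(1,-1,0),\qquad v_1=(1,0,-1),\qquad v_2=(0,1,-1),\qquad v_3=-v_0 .$$
The vector $A_{N_j,H}\,x(t)=x(t)/6$ always has exactly two nonzero entries. Cancelling them keeps the trajectory invisible forever. Assigning one cancellation per round to each of two executions shows that agent $7$ cannot identify a single mobile malicious agent.

By Theorem V.1, almost every small perturbation of the weights removes this attack, together with every other attack by one mobile agent.

### B. Identification time

The eight-agent network used as an example in [1] is $3$-regular and $3$-connected. Against one fixed malicious agent, generic weights recover the state in exactly $5$ rounds, while the bound of [2] is $8$.

The ten-dimensional hypercube has $n=1024$ and $\kappa=10$. Against two fixed malicious agents, the exact number of rounds is $170$, while the bound of [2] is $1024$.

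## VIII. Conclusion

For generic constant weights, general or symmetric, the connectivity that a linear consensus network needs depends only on how many agents misbehave in the same round. Connectivity $2b+f+1$ suffices against $b$ malicious and $f$ randomly faulty agents per round, and it is necessary unless the graph is complete. Against a fixed malicious set, generic general weights achieve the best possible reconstruction time for every observer whose in-degree equals the connectivity.

We have not shown that the delays in Theorem V.1 are optimal. For mobile malicious agents and general weights, the worst case lies between order $n/(\kappa-2k)$ and order $n^2/(\kappa-2k)$. We have also not established Theorem VI.1(i) for symmetric weights. Efficient decoding and the effect of measurement noise remain to be studied.
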